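\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Effective Sample Size of a High-Dimensional Linear Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-dimensional tests are usually extended to time series one statistic at a time. We ask instead how many independent observations can be made from the series itself. The model is a $p$-dimensional separable linear process observed at $n$ times. Its cross-sectional covariance is bounded and has trace of order $p$, and its unknown filter is invertible, with coefficients $O(k^{-\gamma})$ for a known $\gamma>2$. The goal is to produce, with vanishing total variation error, $N$ independent vectors that have the mean of the series and, up to a common scalar, its long-run covariance. For $2\le N\le(1-\varepsilon)n$ and innovations with four moments and a smooth positive density, we achieve this whenever $N\sqrt p=o(n^{\gamma})$. For Gaussian innovations the condition is also necessary. No density is needed if a small Gaussian noise is added to the output. In particular, when $p=o(n^{2\gamma-2})$, every procedure for independent data carries over to this model at the cost of an arbitrarily small fraction of the sample.
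\end{abstract}

\section{Introduction}

Panels of asset returns, physiological recordings and environmental measurements often contain more series than time points, and successive observations are correlated. Even weak serial correlation matters in this setting, because its effect accumulates over the coordinates. Testing whether the mean vector vanishes is the basic problem in which this difficulty appears.

For independent observations many tests are available; see \citet{huang2022}. They include sum-type tests \citep{bai1996,chen2010}, max-type tests \citep{cai2014}, regularized versions of Hotelling's statistic \citep{li2020}, and adaptive combinations \citep{he2021,feng2024}. Each has its own limit theory, and each theory uses independence.

For dependent observations this theory is being rebuilt piece by piece. Sum-type tests were treated by \citet{ayyala2017}, \citet{wang2020} and \citet{zhang2025}, and maxima by \citet{zhang2017}. Factor-adjusted tests and change point tests followed in \citet{wang2026a} and \citet{wang2026b}. Our starting point is \citet{hu2025}, who studied the model
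\begin{equation}\label{model}
X_t=\mu+\Sigma^{1/2}\sum_{k=0}^{\infty}b_kZ_{t-k},\qquad t=1,\dots,n,
\end{equation}
with scalar coefficients $b_k=o(k^{-5})$ and four moments. They proved asymptotic normality of one sum-type statistic when $p=O(n)$. They also asked for a max-type test, and suggested that their framework should extend to other high-dimensional problems.

This paper treats all such extensions at once, for invertible filters. We determine how many independent vectors can be made from \eqref{model}, with the same mean and with the long-run covariance up to a scalar. The error is measured in total variation, so the approximation holds for every statistic simultaneously. If the coefficients decay like $k^{-\gamma}$ with $\gamma>2$, the answer is governed by the effective sample size
\[
\min\{n,\ n^{\gamma}/\sqrt p\}.
\]
More precisely, any number $N\le(1-\varepsilon)n$ with $N=o(n^\gamma/\sqrt p)$ can be produced under Assumptions 1--4 below. For Gaussian innovations and $N\ge2$, no method works without the latter condition. At the decay rate of \citet{hu2025}, almost the whole sample can be made independent when $p=o(n^8)$, and a diverging number of independent vectors remains available when $p=o(n^{10})$. Relative to their model we add invertibility of the filter. We also add smoothness of the innovation density, which can be replaced by a small Gaussian perturbation of the output.

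Section 2 gives the construction and the theorems. Section 3 applies them to mean testing, and Section 4 discusses their limits. The proofs are in the Appendix.

\section{Our Methods}

\subsection{Construction of the sample}

The construction prewhitens the series, keeps every $d$th residual, and shuffles the result. Fix $\varepsilon\in(0,1/2]$ and a sequence $\theta=\theta_n\to0$ with $\theta\ge1/\log n$. Put
\begin{equation}\label{tuning}
m=\lfloor\varepsilon n/8\rfloor,\qquad
d=\Big\lceil\frac{\sqrt p\,n^{1-\gamma}}{\theta}\Big\rceil,\qquad
M=\Big\lfloor\frac{n-8m}{d}\Big\rfloor ,
\end{equation}
and suppose that $d\le m$. Let $K_0=\min\{m,(np)^{1/(2\gamma-1)}\}$. Let $J\ge1$ be the largest power of two with $dJ\le K_0$, which exists for large $n$, and set $K=dJ$.

\medskip\noindent\textbf{Step 1. A pooled filter.} For $0\le h\le K$ compute
\begin{equation}\label{chat}
\hat c_h=\frac1m\sum_{t=3m+1}^{4m}(X_t-X_{t+2m})^\top(X_{t-h}-X_{t-h-2m}).
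\end{equation}
The long differences remove $\mu$ without the bias of relative order $1/n$ that centering at the sample mean would cause. Let $\hat f(\lambda)=\sum_{|h|\le K}\hat c_{|h|}\ee^{\ii h\lambda}$ and define
\begin{equation}\label{atilde}
\sum_{k\ge0}\tilde a_k\ee^{\ii k\lambda}=\exp\{-[\log\hat f]_+(\lambda)\},
\end{equation}
where $[\cdot]_+$ keeps the Fourier terms of strictly positive index. This is Kolmogorov's factorization applied to an estimated spectrum, as in \citet{bhansali1974}.

\medskip\noindent\textbf{Step 2. Averaging the distant lags.} Let $\kappa=\lceil8\gamma\rceil$. Partition $\{1,\dots,J\}$ into blocks as follows. The set $\{1\}$ is a block. For $0\le i<\log_2J$, the integers in $D_i=(J2^{-i-1},J2^{-i}]$ are cut into consecutive blocks of length
\[
w_i=\max\{1,J2^{-1-\kappa i}\}.
\]
For a sequence $x=(x_k)_{k\ge1}$, let $\Pi x$ replace each entry with $k\le J$ by its block average, and each later entry by zero. Write $x^{[r]}=(x_{dk-r})_{k\ge1}$ for $0\le r<d$. Set $\hat a_0=1$, and let $\hat a^{[r]}$ be $\Pi\tilde a^{[r]}$ with each entry rounded to the nearest multiple of $n^{-2\gamma}$. If $\hat f$ is not positive, or if $\sum_k\hat a_k\le0$, use $\hat a=(1,0,0,\dots)$ instead.

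\medskip\noindent\textbf{Step 3. Thinning and shuffling.} With $t_i=8m+id$, let
\begin{equation}\label{W}
W_i=\frac{\sum_{k=0}^K\hat a_kX_{t_i-k}}{\sum_{k=0}^K\hat a_k},\qquad i=1,\dots,M.
\end{equation}
The output $W^*=(W_1^*,\dots,W_M^*)$ lists these vectors in uniformly random order. Apart from the scalar factorization \eqref{atilde}, the cost is $O(np\log n)$ by the fast Fourier transform.

\medskip
The closest earlier results are of three kinds. First, residuals of a scalar autoregression can replace the innovations in the empirical process \citep{boldin1982,lee1999}. For separable data matrices, \citet{tian2020} showed that whitening recovers the sample covariance matrix of independent data in spectral norm, when $p$ and $n$ are proportional. These results concern particular statistics. Second, \citet{golubev2010} approximated a scalar Gaussian series by independent observations in Le Cam's sense, but those observations are not identically distributed. Third, \citet{han2024} compared a shuffled list of \emph{independent} observations having different laws with an i.i.d.\ sample.

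In our problem the shuffle must hide serial dependence. For Gaussian innovations and $d=1$, a fixed error sequence $e$ in the whitened filter leaves the residuals in time order, given their past, at expected Kullback--Leibler divergence $Mp\|e\|_2^2/2$ from the innovations. This is not small even at the parametric rate $\|e\|_2^2\asymp1/(np)$. Shuffling replaces the factor $M$ by a weight that involves $\log M$, and Step 2 removes the logarithm. Beyond $p=n^{2\gamma-2}$ a further difficulty appears. The training observations then have a first-order effect on the retained residuals, and they also determine the filter. We show that this effect disappears on average, because the rounded filter carries only $O(n\log n)$ bits.

\subsection{Main results}

We use the following assumptions. The constants and the innovation law do not depend on $n$. All other quantities may depend on $n$, and $p\ge1$ need not diverge.
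\begin{description}
\item[Assumption 1.] Model \eqref{model} holds, and the coordinates $Z_{t,j}$ are i.i.d.\ with mean zero, variance one and finite fourth moment.
\item[Assumption 2.] $\|\Sigma\|_2\le C_0$ and $\tr(\Sigma)\ge C_1p$, where $0<C_1<1<C_0$.
\item[Assumption 3.] $b_0=1$, and $B(z)=\sum_kb_kz^k$ has no zero in $|z|\le1$. With $A(z)=1/B(z)=\sum_ka_kz^k$, we have $|a_k|+|b_k|\le C_2k^{-\gamma}$ for $k\ge1$, where $C_2>0$ and $\gamma>2$.
\item[Assumption 4.] $Z_{t,j}$ has a positive density $g$. With $h_u=g(\cdot-u)/g-1$, there are $\psi\in L^2(g)$ and $u_0,C_3>0$ such that $\|h_u-u\psi\|_{L^2(g)}\le C_3u^2$ for $|u|\le u_0$.
\end{description}

Assumptions 1 and 2 are those of \citet{hu2025}. By the weighted Wiener lemma \citep{jaffard1990}, every fixed filter with $b_0=1$, $b_k=O(k^{-\gamma})$ and no zero in the closed unit disc satisfies Assumption 3 for some $C_2$. By Taylor's formula, Assumption 4 holds if $g>0$ is twice continuously differentiable, $\int g'^2/g<\infty$, and $\sup_{|u|\le u_0}\int g''(y-u)^2/g(y)\,dy<\infty$. This covers the normal, logistic and Student densities. The construction does not use $g$.

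Let $\cP$ be the set of all $(\mu,\Sigma,b)$ with $\mu\in\R^p$ that satisfy Assumptions 2 and 3. The long-run covariance is $\Omega=B(1)^2\Sigma$. For $\tau>0$ define
\[
Q_\tau=\Law(\mu+\tau\Omega^{1/2}Z_0),\qquad
\hat\tau=A(1)\Big/\sum_{k=0}^K\hat a_k ,
\]
where $\Law$ denotes the law of a random element.

\begin{Thm}\label{th1}
Suppose that Assumptions 1--3 hold and that $d\le m$ in \eqref{tuning}. Then $K\to\infty$ and $\hat\tau=1+O_P(K^{1-\gamma})$ uniformly over $\cP$. Moreover:
\begin{enumerate}
\item[(i)] Under Assumption 4,
\[
\sup_{\cP}\ \E\,\TV\big\{\Law(W^*\mid\hat a),\ Q_{\hat\tau}^{\otimes M}\big\}\longrightarrow0 .
\]
\item[(ii)] Without Assumption 4, fix any $\sigma>0$ and add independent $N(0,\sigma^2I_p)$ vectors to the $W_i$. Then the same convergence holds with $Q_{\hat\tau}*N(0,\sigma^2I_p)$ in place of $Q_{\hat\tau}$.
\end{enumerate}
\end{Thm}

The target has mean exactly $\mu$ and the original innovation law. If $p=o(n^{2\gamma-2})$, we can choose $\theta$ so that $d=1$. Then $M\ge(1-\varepsilon)n$ and $\hat\tau=1+o_P(p^{-1/2})$. Letting $\varepsilon$ tend to zero slowly enough gives $M/n\to1$.

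To state optimality, consider all maps, possibly randomized, from $(X_1,\dots,X_n)$ to lists $Y$ of $N$ vectors in $\R^p$. Define
\[
\delta(n,p,N)=\inf_{\text{maps}}\ \sup_{\cP}\ \inf_{\nu}\ \TV\Big\{\Law(Y),\ \int Q_\tau^{\otimes N}\,\nu(d\tau)\Big\},
\]
where $\nu$ ranges over probability measures on $[1/2,2]$.

\begin{Thm}\label{th2}
Suppose that Assumptions 1--4 hold and that $2\le N\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $N\sqrt p/n^\gamma\to0$, then $\delta(n,p,N)\to0$.
\item[(ii)] For Gaussian innovations, $\delta(n,p,N)\to0$ if and only if $N\sqrt p/n^\gamma\to0$.
\item[(iii)] For Gaussian innovations, if $N\sqrt p/n^\gamma\to\infty$, then $\liminf\delta(n,p,N)\ge1/2$. This remains true when the target may be any mixture of laws $Q^{\otimes N}$ in which each $Q$ has mean $\mu$ and covariance at most $C_4I_p$, for a fixed $C_4$.
\end{enumerate}
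\end{Thm}

Part (iii) shows that the threshold does not come from our choice of target. Beyond it, one cannot produce $N$ i.i.d.\ vectors with the correct mean and bounded covariance, whatever their distribution.

\section{Applications to Mean Testing}

Consider $H_0:\mu=0$. For a test $\Psi$ based on $M$ vectors, let $\beta_\Psi(\mu,\tau)=\int\Psi\,dQ_\tau^{\otimes M}$ be its rejection probability for independent data. The next statement is immediate from Theorem \ref{th1}.

\begin{Cor}\label{cor}
Under the conditions of Theorem \ref{th1}(i),
\[
\sup_{\cP}\ \sup_{\Psi}\ \big|\E\Psi(W^*)-\E\beta_\Psi(\mu,\hat\tau)\big|\longrightarrow0 .
\]
If $\Psi$ is invariant under a common positive rescaling of the data, then $\beta_\Psi(\mu,\hat\tau)=\beta_\Psi(\mu/\hat\tau,1)$. The same conclusions hold in the setting of Theorem \ref{th1}(ii), except for the last identity, with the noise added on both sides.
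\end{Cor}

A scale-invariant test therefore has asymptotically the size that it has for independent data, and the power that it has at the mean $\{1+o_P(1)\}\mu$. If $\Psi$ is symmetric in the observations, the shuffle need not be performed. We give three examples, with $p=o(n^{2\gamma-2})$ and $d=1$.

\medskip\noindent\emph{A max-type test under four moments.} Let $z_a$ be the upper $a$-quantile of $N(0,1)$. With the convention $0/0=0$, reject $H_0$ when
\[
\max_{j\le p}\frac{|\sum_iW_{i,j}|}{(\sum_iW_{i,j}^2)^{1/2}}>z_{\alpha/(2p)} .
\]
For $M$ centered i.i.d.\ variables with bounded standardized third absolute moment, \citet{jing2003} show that the self-normalized sum exceeds $x$ with probability $\{1-\Phi(x)\}\{1+o(1)\}$, uniformly for $0\le x=o(M^{1/6})$. Every nondegenerate coordinate of $Q_\tau$ has kurtosis at most $\max\{3,\E Z_{0,1}^4\}$, and $z_{\alpha/(2p)}=O(\sqrt{\log n})$. The union bound and Corollary \ref{cor} give asymptotic level at most $\alpha$, uniformly over the null part of $\cP$. With the added noise, this holds without Assumption 4. For invertible filters, this supplies the max-type test requested by \citet{hu2025}.

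\medskip\noindent\emph{Sum-type and adaptive tests.} The statistic of \citet{chen2010} can be applied to $W^*$ with no correction for autocovariances. Joint limit laws of scale-invariant statistics transfer as well, including the asymptotic independence of sums and maxima in \citet{feng2024}. One only needs the conditions of the original theorem for $M$ independent observations from $Q_1$.

\medskip\noindent\emph{Statistics with no limit theory.} If the innovations are symmetric, the sign-flip test based on any statistic has level at most $\alpha$ under $Q_\tau^{\otimes M}$ with $\mu=0$. Applied to $W^*$, it has level at most $\alpha+o(1)$, uniformly in the statistic.

\section{Conclusion}

For invertible separable linear processes with $\gamma>2$, inference under temporal dependence reduces to inference from independent data. The reduction can keep almost all observations when $p=o(n^{2\gamma-2})$, and $o(n^\gamma/\sqrt p)$ of them in higher dimensions. Both statements are sharp for Gaussian innovations.

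Several restrictions remain. We do not claim necessity for a fixed non-Gaussian law. The construction needs a valid value of $\gamma$, and our proof does not cover $1<\gamma\le2$, noninvertible filters or matrix-valued coefficients. Results for individual statistics, such as those of \citet{wang2020} and \citet{zhang2025}, allow forms of dependence that we exclude. Finally, the constants in the construction were chosen for the proof, and we have not studied its finite-sample performance.

\appendix

\section{Notations}

Constants $c,C$ depend only on $\varepsilon$, $\gamma$, the constants in the assumptions, the innovation law and, where relevant, $\sigma$. All $O_P$ and $o_P$ statements are uniform over $\cP$. A star on a list means that it is put in an independent uniformly random order.

For a sequence $x$, the norms $\|x\|_1,\|x\|_2,\|x\|_\infty$ are the usual ones, and $x(\lambda)=\sum_kx_k\ee^{\ii k\lambda}$. Integrals in $\lambda$ are over $[-\pi,\pi]$ with respect to $d\lambda/(2\pi)$. Put $\|x\|_{(4)}=(\int|x(\lambda)|^4)^{1/4}$, so that
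\[
\|x\|_2^2\le\|x\|_{(4)}^2\le\|x\|_1\|x\|_2 .
\]
We measure filter errors in the shift-invariant norm
\[
\cN(x)=\Big\{\int|x(\lambda)|^2\min(M,|\lambda|^{-1})\Big\}^{1/2}+\{\log(3M)\}^{1/2}\|x\|_{(4)} .
\]
We often use $\E(\sum_kx_kZ_{k,1})^4\le C\|x\|_2^4$.

The choices in \eqref{tuning} give
\begin{equation}\label{basic}
p\le\theta^2d^2n^{2\gamma-2},\qquad\text{and}\qquad p\ge n^{2\gamma-2}/\log^2n\quad\text{if }d\ge2 .
\end{equation}
For large $n$ we have $d\le K_0$. This is clear if $d=1$ or $K_0=m$. In the remaining case $p<n^{2\gamma-2}$, so $d\le\lceil\log n\rceil$, whereas $K_0\ge n/\log n$ by \eqref{basic}. Hence $J$ exists, and
\[
K_0/2<K\le K_0,\qquad K\to\infty,\qquad K^{2\gamma-1}\le np,\qquad J\le M\le n/d .
\]
Let $\Lambda=\log(3M/J)$. For each fixed $s>0$ we have $\log(3M)\le C_s\Lambda J^{s}$.

\section{Important Lemmas}

The first lemma bounds the effect of shuffling a dependent sequence. Its proof compares the hidden order with an order drawn sequentially. This device is used in entropy bounds for permanents; see \citet{anari2019}.

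\begin{Lem}\label{shuffle}
Let $Q$ be a probability measure on $\R^p$, and let $Y_1,\dots,Y_M$ be adapted to a filtration $(\mathcal F_i)$. Suppose that, given $\mathcal F_{i-1}$, $Y_i$ has $Q$-density $\ell_i=\ell(\cdot\,;\xi_i)$. Here $\ell$ is positive and measurable, $\xi_i$ is an $\mathcal F_{i-1}$-measurable random vector, and $\E\|\ell_i\|^2<\infty$ in the norm of $L^2(Q)$. Put
\[
u_k=\E\Big\|\sum_{i>M-k}(\ell_i-1)\Big\|^2,\qquad v_k=\E\|\ell_{M-k+1}-1\|^2 .
\]
Then
\[
2\KL\{\Law(Y^*)\,\|\,Q^{\otimes M}\}\le\frac{u_M}{M}+\sum_{k=1}^{M-1}\frac{u_k}{k(k+1)}+\sum_{k=1}^M\frac{v_k}{k}.
\]
\end{Lem}

\begin{proof}
We can generate $\xi_1,Y_1,\xi_2,Y_2,\dots$ in this order, writing each $\xi_i$ as a function of its predecessors and a fresh uniform variable. Condition on all these uniform variables. The divergence is convex and the asserted bound is an expectation, so it suffices to treat the case where $\xi_i$ is a function of $Y_{<i}$.

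Write $\ell_i=\ell_i(\cdot\mid Y_{<i})$, and define
\[
L(y)=\prod_{i=1}^M\ell_i(y_i\mid y_{<i}),\qquad
G(y)=\prod_{i=1}^M\frac1{M-i+1}\sum_{l\ge i}\ell_i(y_l\mid y_{<i}).
\]
The density of $Y^*$ is the average $\bar L$ of $L$ over permutations of its arguments.

Fix $y$ and order its entries at random. At step $i$, choose among the remaining entries with probability proportional to $\ell_i(\cdot\mid\text{entries already chosen})$. The order $\pi$ has probability $L(y_\pi)/\{M!\,G(y_\pi)\}$. Thus the permutation average of $L/G$ equals one. Since $\bar L$ is symmetric,
\[
\E\{\bar L(Y)/G(Y)\}=\int\bar L\,(L/G)\,dQ^{\otimes M}=1 .
\]
By symmetry, Jensen's inequality and $\log x\le x-1$,
\[
\KL=\E\log\bar L(Y)\le\E\log G(Y)\le\sum_{i=1}^M\frac1{M-i+1}\sum_{l\ge i}\{\E\ell_i(Y_l)-1\}.
\]
For $l\ge i$, conditioning on $Y_{<l}$ gives $\E\ell_i(Y_l)-1=\E\langle\ell_i-1,\ell_l-1\rangle$. With $k=M-i+1$, the inner sum therefore equals $(u_k-u_{k-1}+v_k)/2$, where the term $u_{k-1}$ is zero for $k=1$. Summation by parts finishes the proof.
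\end{proof}

\begin{Lem}\label{linear}
Let the pairs $(V_{i,j},Z_{i,j})$, $i\in\mathbb Z$, $j\le p$, be i.i.d. Suppose that $Z_{i,j}$ has the moments in Assumption 1 and that $V_{i,j}$ has a density $g$ as in Assumption 4. For a summable sequence $x=(x_k)_{k\ge1}$ and $i_0\le1$, put
\[
Y_i=V_i+\sum_{i_0\le l<i}x_{i-l}Z_l,\qquad i=1,\dots,M.
\]
Then $\TV\{\Law(Y^*),\Law(V_1)^{\otimes M}\}\le C\{\sqrt p\,\cN(x)+\sqrt{Mp}\,\|x\|_2^2\}$.
\end{Lem}

\begin{proof}
Put $s=\|x\|_2$. We may assume that the expression in braces is below a small constant, so that $ps^2$ is small. Let $\xi_i=Y_i-V_i$ and $\bar\xi_{i,j}=\xi_{i,j}1\{|\xi_{i,j}|\le u_0\}$. Replacing $Y_i$ by $V_i+\bar\xi_i$ changes the list with probability at most $CMps^4$.

Apply Lemma \ref{shuffle} to the new list, with $Q=\Law(V_1)$ and $\ell_i(y)=\prod_j\{1+h_{\bar\xi_{i,j}}(y_j)\}$. Let $\phi_{il}=\E\langle h_{\bar\xi_{i,1}},h_{\bar\xi_{l,1}}\rangle$. Then $|\phi_{il}|\le Cs^2\le1/p$. Independence of the coordinates gives
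\[
\E\langle\ell_i-1,\ell_l-1\rangle=(1+\phi_{il})^p-1\le p\phi_{il}+p^2\phi_{il}^2 .
\]
In particular $v_k\le Cps^2$.

Assumption 4 gives $\|h_{\bar\xi_{i,1}}-\xi_{i,1}\psi\|\le C\xi_{i,1}^2$, also when $|\xi_{i,1}|>u_0$. Hence, for an interval $I$ of $k$ indices,
\[
\sum_{i,l\in I}\phi_{il}\le C\,\E\Big(\sum_{i\in I}\xi_{i,1}\Big)^2+Ck^2s^4,\qquad
\phi_{il}=\|\psi\|^2\E\xi_{i,1}\xi_{l,1}+O(s^3).
\]
The covariance matrix of $(\xi_{i,1})_{i\in I}$ is dominated, in the positive semidefinite order, by the Toeplitz matrix with symbol $|x(\lambda)|^2$. So the sum of its entries is at most $C\int|x|^2\min(k^2,\lambda^{-2})$, and its squared Frobenius norm is at most $k\|x\|_{(4)}^4$. Using $p^2s^6\le ps^4$, we obtain
\[
u_k\le C\Big\{p\int|x|^2\min(k^2,\lambda^{-2})+kp^2\|x\|_{(4)}^4+k^2ps^4\Big\}.
\]
Also
\[
M^{-1}\min(M^2,\lambda^{-2})+\sum_{k<M}\min\{1,(k\lambda)^{-2}\}\le C\min(M,|\lambda|^{-1}).
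\]
Lemma \ref{shuffle} now bounds the divergence by $C\{p\cN(x)^2+p^2\cN(x)^4+Mps^4\}$. Pinsker's inequality completes the proof.
\end{proof}

The next lemma shows that a centered perturbation acts only at second order, even after conditioning on a statistic with few values. It combines the second moment method for mixtures \citep{ingster2003} with a change of measure.

\begin{Lem}\label{absorb}
Let $V$ be an $M\times p$ array of i.i.d.\ entries with a density as in Assumption 4. Let $\omega_1,\dots,\omega_p$ be i.i.d.\ and independent of $V$, and let $\hat\alpha$ be a function of them with values in a finite set $\cA$. For each $\alpha\in\cA$, let $F_\alpha(\omega_1)\in\R^M$ have mean zero and Euclidean norm at most $D(\omega_1)$. Let $R$ be the array with columns $F_{\hat\alpha}(\omega_j)$. Then, for every $q\ge1$,
\[
\E\,\TV\{\Law(V+R\mid\hat\alpha),\Law(V)\}\le C\Big\{\frac{\log|\cA|}{q}+q^2p\,\E D^4\Big\}^{1/2}.
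\]
\end{Lem}

\begin{proof}
Replace $F_\alpha$ by $\bar F_\alpha=F_\alpha1\{D^2\le c/q\}$, with $c$ small. This changes $R$ with probability at most $Cq^2p\,\E D^4$, which is covered by the asserted bound because $\TV\le1$.

Fix $\alpha$ with $\pi_\alpha=P(\hat\alpha=\alpha)>0$. Let $(\omega_j')$ be an independent copy of $(\omega_j)$, with corresponding statistic $\hat\alpha'$, and put
\[
S_j=\sum_{i=1}^M\big\langle h_{\bar F_{\alpha,i}(\omega_j)},h_{\bar F_{\alpha,i}(\omega_j')}\big\rangle .
\]
Unconditionally the $S_j$ are i.i.d., with $|S_j|\le1/q$ and $\E S_j^2\le C\E D^4$. Since $F_\alpha$ is centered, $\|\E\bar F_\alpha\|\le(q/c)^{1/2}\E D^2$. By Assumption 4,
\[
\E S_j=\sum_i\|\E h_{\bar F_{\alpha,i}}\|^2\le C\|\E\bar F_\alpha\|^2+C\sum_i(\E\bar F_{\alpha,i}^2)^2\le Cq\,\E D^4 .
\]
Hence $\E\exp(qS_j)\le1+Cq^2\E D^4$.

Let $\chi_\alpha^2$ be the chi-square divergence from $\Law(V)$ of the law of the truncated array given $\hat\alpha=\alpha$. The inner product of the likelihood ratios for two shifts $u,u'\in\R^{M\times p}$ is $\prod_{i,j}(1+\langle h_{u_{ij}},h_{u'_{ij}}\rangle)$, and each factor is positive. By Jensen's inequality,
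\[
1+\chi_\alpha^2\le\E\Big\{\exp\Big(\sum_jS_j\Big)\,\Big|\,\hat\alpha=\hat\alpha'=\alpha\Big\}
\le\Big\{\pi_\alpha^{-2}\,\E\exp\Big(q\sum_jS_j\Big)\Big\}^{1/q}.
\]
The corresponding Kullback--Leibler divergence is therefore at most
\[
\log(1+\chi_\alpha^2)\le(2/q)\log(1/\pi_\alpha)+Cqp\,\E D^4 .
\]
Average over $\alpha$, use $\sum_\alpha\pi_\alpha\log(1/\pi_\alpha)\le\log|\cA|$, and apply Pinsker's inequality.
\end{proof}

The last lemma describes the averaging in Step 2. Its bounds involve $\Lambda$ rather than $\log M$.

\begin{Lem}\label{average}
\begin{enumerate}
\item[(a)] If $y$ is supported on an interval of $l\ge J$ integers, then $\cN(y)^2\le C\Lambda l\|y\|_2^2$.
\item[(b)] If $|x_k|\le k^{-\gamma}$ for $k\ge2$, then $\cN(\Pi x-x)^2\le C\Lambda J^{2-2\gamma}$ and $\|\Pi x-x\|_2^2\le CJ^{5/4-2\gamma}$.
\item[(c)] If a random sequence $\zeta$ satisfies $\E(v^\top\zeta)^4\le\|v\|_2^4$ for all finitely supported real $v$, then $\E\cN(\Pi\zeta)\le C(\Lambda J)^{1/2}$.
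\end{enumerate}
\end{Lem}

\begin{proof}
(a) On $|\lambda|\le1/J$ we have $|y(\lambda)|^2\le l\|y\|_2^2$, and the weight $\min(M,|\lambda|^{-1})$ has integral at most $\Lambda$. Elsewhere the weight is at most $J$. Finally, $\|y\|_{(4)}^2\le l^{1/2}\|y\|_2^2$ and $\log(3M)\le C\Lambda J^{1/2}$.

(b) Cut the part of $x$ beyond $J$ into intervals $(l,2l]$ with $l=J,2J,4J,\dots$. By (a), each piece has $\cN$-norm at most $C\Lambda^{1/2}l^{1-\gamma}$, and these bounds sum to $C\Lambda^{1/2}J^{1-\gamma}$. The squared $\ell_2$ norm of this part is at most $CJ^{1-2\gamma}$.

Let $y^{(i)}$ be the restriction of $\Pi x-x$ to $D_i$, and let $l_i=J2^{-i-1}$. Then $\|y^{(i)}\|_2^2\le l_i^{1-2\gamma}$. This piece vanishes unless $w_i>1$, in which case $w_i=J2^{-1-\kappa i}$ and $l_i\ge J^{1-1/\kappa}/2$. It sums to zero on each block, so its sequence $Y$ of partial sums satisfies $\|Y\|_2\le w_i\|y^{(i)}\|_2$. Since $y^{(i)}(\lambda)=(1-\ee^{\ii\lambda})Y(\lambda)$,
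\[
\int\frac{|y^{(i)}(\lambda)|^2}{|\lambda|}\le\|y^{(i)}\|_2\|Y\|_2\le w_il_i^{1-2\gamma}\le CJ^{2-2\gamma}2^{-(\kappa+1-2\gamma)i}.
\]
The square roots of these bounds are summable in $i$. Moreover $\|y^{(i)}\|_{(4)}^2\le l_i^{3/2-2\gamma}$. Summing geometric series and using $\kappa\ge8\gamma$, we get
\[
\Big\|\sum_iy^{(i)}\Big\|_{(4)}^2\le CJ^{7/4-2\gamma},\qquad
\Big\|\sum_iy^{(i)}\Big\|_2^2\le CJ^{5/4-2\gamma}.
\]
Now use $\log(3M)\le C\Lambda J^{1/4}$.

(c) Let $\chi_\lambda=(\ee^{\ii k\lambda})_{k\le J}$, so that $(\Pi\zeta)(\lambda)=\zeta^\top\Pi\chi_\lambda$. The average of $\chi_\lambda$ over a block of length $w$ has modulus at most $\min\{1,\pi/(w|\lambda|)\}$. Since $\min(1,t^2)\le t^{1/(2\kappa)}$ for $t>0$,
\[
\|\Pi\chi_\lambda\|_2^2\le1+\sum_il_i\Big(\frac{2\pi\,2^{\kappa i}}{J|\lambda|}\Big)^{1/(2\kappa)}\le CJ(J|\lambda|)^{-1/(2\kappa)}.
\]
Also $\|\Pi\chi_\lambda\|_2^2\le J$. Apply the moment assumption to the real and imaginary parts of $\Pi\chi_\lambda$ and integrate. This gives
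\[
\E\int|(\Pi\zeta)(\lambda)|^2\min(M,|\lambda|^{-1})\le C\Lambda J,\qquad
\E\|\Pi\zeta\|_{(4)}^4\le CJ^{2-1/\kappa}.
\]
The bound $\log(3M)\le C\Lambda J^{1/(2\kappa)}$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th1}}

Put $e=(\hat a-a)*b$, so that $e_0=0$. Since $B(1)>0$, definition \eqref{W} becomes
\begin{equation}\label{U}
W_i=\mu+\hat\tau\,\Omega^{1/2}U_i,\qquad U_i=Z_{t_i}+\sum_{k\ge1}e_kZ_{t_i-k}.
\end{equation}
For part (i) it suffices to compare $U^*$, given $\hat a$, with $M$ independent copies of $Z_0$. Part 1 bounds $e$. Part 2 removes from $U$ the innovations of the training period and those at skipped times. Part 3 applies the shuffle.

\subsection{Part 1: the error of the filter}

We prove the asserted rate for $\hat\tau$, together with
\begin{gather}
K\|\hat a-a\|_2+\|\hat a-a\|_1=o_P(1),\qquad p\,\cN(e^{[0]})^2=o_P(1),\label{E1}\\
Mp\|e\|_2^4=o_P(1),\qquad 1\{d\ge2\}\,M^2p\|e\|_2^4=o_P(1).\label{E2}
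\end{gather}

\noindent\textbf{Step 1. Autocovariances.} Formula \eqref{atilde} is unchanged if all $\hat c_h$ are divided by $\tr(\Sigma)$, and we do so. Let $c_h=\sum_kb_kb_{k+|h|}$. Assumption 3 gives $\sum_k|b_kb_{k+|h|}|\le C(1+|h|)^{-\gamma}$, and for $0\le h\le K$,
\[
\E\hat c_h=c_h-2c_{h+2m}+c_{h+4m}.
\]
For $v=(v_0,\dots,v_K)$ write
\[
\sum_hv_h\hat c_h=\frac1{\tr(\Sigma)}\sum_{u,u'}H^v_{uu'}Z_u^\top\Sigma Z_{u'} .
\]
The matrix $H^v$ is a sum of four matrices, each of Frobenius norm $\|v\|_2/\sqrt m$, multiplied on both sides by convolution operators of norm at most $\|b\|_1$. Hence $\|H^v\|_F\le C\|v\|_2/\sqrt n$. Assumption 2 gives $\tr(\Sigma^2)/\tr^2(\Sigma)\le C/p$.

Decompose the even sequence $\Delta_h=\hat c_{|h|}1\{|h|\le K\}-c_h$ as $\Delta^O+\Delta^D+\Delta^B$. Here $\Delta^O$ collects the terms with $u\ne u'$, $\Delta^D$ collects the centered terms with $u=u'$, and $\Delta^B=\E\Delta$.

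A linear combination of the $\Delta^O_h$ is a multilinear form of degree two in the $Z_{u,j}$. Two applications of Burkholder's inequality bound its $L^4$ norm by a constant times the $\ell_2$ norm of its coefficients. Thus
\begin{equation}\label{off}
\E(v^\top\Delta^O)^4\le C\|v\|_2^4/(np)^2 .
\end{equation}
For a single lag $h\ge0$, the diagonal $(H_{uu})_u$ is a sum of four sequences of the form $\pm m^{-1}\sum_{t\in I}b_{t-u}b_{t-u-h'}$, where $I$ is an interval of length $m$ and $h'\ge h$. By Young's inequality its $\ell_2$ norm is at most $Cn^{-1/2}(1+h)^{-\gamma}$. Since $\operatorname{Var}(Z_0^\top\Sigma Z_0)\le C\tr(\Sigma^2)$, we get $\E\|\Delta^D\|_2^2\le C/(np)$. Finally, $|\Delta^B_h|\le C\max(K,|h|)^{-\gamma}$.

Put $s_n=(np)^{-1/2}+K^{-\gamma}\le2K^{1/2-\gamma}$. These bounds imply
\[
\|\Delta\|_1=O_P(Ks_n)=o_P(1),\qquad
\|\Delta\|_1\|\Delta\|_2=O_P(K^{3/2}s_n^2)=O_P(s_n).
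\]

\noindent\textbf{Step 2. Factorization.} Let $f=|B(\ee^{\ii\lambda})|^2$. Then $A=\exp\{-[\log f]_+\}$ and $1/f=|A|^2$. Let $x$ be the coefficient sequence of $\Delta(\lambda)|A(\ee^{\ii\lambda})|^2$. With probability tending to one, $\|x\|_1\le1/2$. On this event $\hat f=f(1+x)>0$ and
\[
\tilde a(\lambda)=A(\ee^{\ii\lambda})\exp\{-[\log(1+x)]_+(\lambda)\}.
\]
Expand the logarithm and the exponential, using $\|x*y\|_2\le\|x\|_1\|y\|_2$. This gives $\tilde a-a=-a*[x]_+$ up to a remainder of $\ell_2$ norm at most $C\|x\|_1\|x\|_2$. The linear map $\Delta\mapsto-a*[x]_+$ is bounded on $\ell_2$ and on $\ell_\infty$. Applying it to the three parts of $\Delta$ yields
\begin{equation}\label{expansion}
\tilde a-a=\zeta+\beta+\rho,\qquad
\E(v^\top\zeta)^4\le\frac{C\|v\|_2^4}{(np)^2},\qquad
\|\beta\|_\infty\le CK^{-\gamma},\qquad
\|\rho\|_2=O_P(s_n).
\end{equation}
Block averaging preserves sums. Hence, before the fallback rule of the construction is applied,
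\[
\sum_k\hat a_k-A(1)=O_P(K^{1/2}s_n+K^{1-\gamma})=O_P(K^{1-\gamma}).
\]
Since $A(1)\ge1/\|b\|_1$, the fallback is used with probability tending to zero, and $\hat\tau=1+O_P(K^{1-\gamma})$.

\medskip\noindent\textbf{Step 3. Averaging.} By \eqref{expansion},
\[
(\hat a-a)^{[r]}=\Pi\zeta^{[r]}+(\Pi a^{[r]}-a^{[r]})+y_r .
\]
Here $y_r$ consists of $\Pi(\beta+\rho)^{[r]}$ and the rounding error. It is supported on $\{1,\dots,J\}$, and
\[
\max_r\|y_r\|_2^2=O_P\{JK^{-2\gamma}+(np)^{-1}\}.
\]
For $k\ge2$ we have $|a_k^{[r]}|\le Cd^{-\gamma}k^{-\gamma}$. Since $e_{dk}=\sum_lb_l(\hat a-a)_{dk-l}$, the sequence $e^{[0]}$ is the sum over $l\ge0$ of $b_l$ times a shift of $(\hat a-a)^{[l\bmod d]}$. The triangle inequality and the three parts of Lemma \ref{average} therefore give
\[
p\,\cN(e^{[0]})^2=O_P(\Lambda\eta),\qquad \eta=J/n+pJ^2K^{-2\gamma}.
\]
Summing the squared $\ell_2$ norms over $r$ gives
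\[
\|\hat a-a\|_2^2=O_P(\varsigma),\qquad
\varsigma=K/(np)+J^{1/4}K^{1-2\gamma}\le\min\{2K^{2-2\gamma},\,d\eta/p\}.
\]

We check that $\Lambda\eta\to0$. Let $z=K/n$, so that $\Lambda\le\log(3/z)$ and $J/n=z/d$. By \eqref{basic} and $K^{2\gamma-1}\le np$, we have $(z/d)^{2\gamma-1}\le\theta^2$. Thus
\[
\Lambda J/n\le(z/d)\log(3d/z)\to0 .
\]
The second term of $\eta$ equals $pK^{2-2\gamma}/d^2$. If $K_0=m$, it is at most $C\theta^2$ and $\Lambda\le C$. Otherwise $np\le CK^{2\gamma-1}$, and it is at most $Cz/d$. So $\Lambda\eta\to0$ in both cases.

Next, $K^2\varsigma\le2K^{4-2\gamma}\to0$, and $\|\hat a-a\|_1\le K^{1/2}\|\hat a-a\|_2+CK^{1-\gamma}$. This proves \eqref{E1}.

For \eqref{E2}, note that $\|e\|_2^2=O_P(\varsigma)$. If $d\ge2$, then $M^2p\varsigma^2\le n^2\eta^2/p\to0$ by \eqref{basic} and $\gamma>2$. If $d=1$, then $K_0<m$ for large $n$ by \eqref{basic}. Hence $np\le CK^{2\gamma-1}$ and $Mp\varsigma^2\le CK^{3-2\gamma}\to0$.

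\subsection{Part 2: removing the other innovations}

Let $\cA$ be the set of filters $\alpha=(1,\alpha_1,\dots,\alpha_K)$ with $\alpha_k\in n^{-2\gamma}\mathbb Z$ such that
\[
\max_{1\le k\le K}|\alpha_k-a_k|\le1/K,\qquad\|(\alpha-a)*b\|_1\le1/2 .
\]
Then $\log(|\cA|+1)\le Cn\log n$, and $P(\hat a\in\cA)\to1$ by \eqref{E1}.

Extend $t_l=8m+ld$ to all integers $l$. Split \eqref{U} as $U=U^\circ+R^{(1)}+R^{(2)}$, where
\begin{gather*}
U_i^\circ=Z_{t_i}+\sum_{l<i,\ t_l>6m}e^{[0]}_{i-l}Z_{t_l},\\
R_i^{(1)}=\sum_{u\le6m}e_{t_i-u}Z_u,\qquad
R_i^{(2)}=\sum_{6m<u<t_i,\ d\,\nmid\,t_i-u}e_{t_i-u}Z_u .
\end{gather*}
The filter $\hat a$ is a function of $(Z_u)_{u\le6m}$. Given $\hat a$, the three arrays are therefore independent, and the innovations after time $6m$ keep their original law.

Regard the lists as $M\times p$ arrays, and let $V=(Z_{t_i})_{1\le i\le M}$. Then $U^\circ=TV+R^{(0)}$, where $R^{(0)}$ involves only the times $t_l\in(6m,8m]$. The matrix $T$ is lower triangular and Toeplitz, with first column $(1,e_1^{[0]},e_2^{[0]},\dots)^\top$. For $\hat a\in\cA$ we have $\|T^{-1}\|_2\le2$. Adding an independent array does not increase total variation. Hence, conditionally on $\hat a$,
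\begin{equation}\label{twoTV}
\TV\{\Law(U),\Law(U^\circ)\}\le\sum_{s=1}^2\TV\{\Law(V+T^{-1}R^{(s)}),\Law(V)\}.
\end{equation}

For $s=1$, put $\omega_j=(Z_{u,j})_{u\le6m}$ and $P_{t,j}=\sum_{u\le6m}b_{t-u}Z_{u,j}$. Then
\[
R^{(1)}_{i,j}=\sum_{k=0}^K\hat a_kP_{t_i-k,j}.
\]
Let $F_\alpha(\omega_j)$ be the $j$th column of $T^{-1}R^{(1)}$ computed with the fixed filter $\alpha\in\cA$. It has mean zero, and its norm is at most
\[
D(\omega_j)=2\sum_{k=0}^K(|a_k|+K^{-1})\Big(\sum_{i=1}^MP_{t_i-k,j}^2\Big)^{1/2}.
\]
Since $t_i-k-6m>m$, we have $\E P_{t_i-k,j}^4\le Cn^{2-4\gamma}$. By Minkowski's inequality and \eqref{basic},
\[
p\,\E D^4\le CpM^2n^{2-4\gamma}\le Cn^{2-2\gamma}.
\]
Merge all values of $\hat a$ outside $\cA$ into one extra value, for which $F=0$. Apply Lemma \ref{absorb} with $q=n\log^2n$. On $\{\hat a\in\cA\}$, the expectation of the first term in \eqref{twoTV} is then at most
\[
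C\{1/\log n+n^{4-2\gamma}\log^4n\}^{1/2}\longrightarrow0 .
\]

For $s=2$, the array $R^{(2)}$ vanishes if $d=1$. If $d\ge2$, condition on $\hat a\in\cA$. The columns of $T^{-1}R^{(2)}$ are then i.i.d.\ and centered, and their norms have fourth moment at most $CM^2\|e\|_2^4$. Lemma \ref{absorb}, with a one-point index set and $q=1$, bounds the second term by $C(M^2p\|e\|_2^4)^{1/2}$. This is $o_P(1)$ by \eqref{E2}.

\subsection{Part 3: shuffling}

Given $\hat a$, Lemma \ref{linear} applies to $U^\circ$ with $x=e^{[0]}$. By \eqref{E1} and \eqref{E2},
\[
\TV\{\Law((U^\circ)^*\mid\hat a),\Law(Z_0)^{\otimes M}\}\le C\{\sqrt p\,\cN(e^{[0]})+\sqrt{Mp}\,\|e\|_2^2\}=o_P(1).
\]
Neither shuffling nor the affine map in \eqref{U} increases total variation. Together with Part 2, this proves (i).

For (ii), note that $\hat\tau=(1+\sum_ke_k)^{-1}\le2$ when $\hat a\in\cA$. Choose a fixed $\sigma'>0$ such that $4\sigma'^2\|\Omega\|_2\le\sigma^2$ throughout $\cP$. Given $\hat a\in\cA$, the added noise can be written as
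\[
\hat\tau\,\Omega^{1/2}\sigma'G_i+G_i',
\]
where $G_i\sim N(0,I_p)$ and $G_i'\sim N(0,\sigma^2I_p-\hat\tau^2\sigma'^2\Omega)$ are independent i.i.d.\ sequences. It therefore suffices to compare $(U+\sigma'G)^*$ with $M$ independent copies of $Z_0+\sigma'G_1$.

In Part 2 take $V=\sigma'G$ and omit $T^{-1}$. The same bounds show that $U+\sigma'G$ can be replaced by $U^\circ+\sigma'G$. Then apply Lemma \ref{linear} with $V_i=Z_{t_i}+\sigma'G_i$. The density of $V_{i,j}$ satisfies Assumption 4. Indeed, its likelihood ratio for a shift $u$ is the conditional expectation, given $V_{i,j}$, of the Gaussian likelihood ratio $\exp\{uG_{i,j}/\sigma'-u^2/(2\sigma'^2)\}$, and conditional expectation is a contraction in $L^2$. Part 1 did not use Assumption 4, so (ii) follows. \qed

\section{Proof of Theorem \ref{th2}}

\subsection{Part 1: sufficiency}

We may assume $\varepsilon\le1/2$. Take $\theta=\max\{(N\sqrt p/n^\gamma)^{1/2},1/\log n\}$. If $d=1$, then $M\ge(1-\varepsilon)n\ge N$. If $d\ge2$, then
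\[
d\le2\sqrt p\,n^{1-\gamma}/\theta\le2\theta n/N,
\]
so $d\le m$ and $M\ge N$ for large $n$. Keep the first $N$ vectors of $W^*$ and apply Theorem \ref{th1}(i). Take for $\nu$ the law of $\hat\tau$ truncated to $[1/2,2]$. This proves (i).

\subsection{Part 2: necessity}

We construct a process with mean zero whose first $n$ observations have the same law as white noise with a random mean.

Let $v=cn^{-\gamma}$ with $c>0$ small, and let $x_h=v1\{|h|<n\}$. The norm $\|x\|_*=\sup_h(1+|h|)^\gamma|x_h|$ satisfies $\|x*y\|_*\le C\|x\|_*\|y\|_*$, and here $\|x\|_*=c$. Define $B=\exp\{[\log(1+x)]_+\}$. Then
\[
1+x(\lambda)=\sigma_0^2|B(\ee^{\ii\lambda})|^2,
\]
where $\log\sigma_0^2$ is the constant Fourier coefficient of $\log(1+x)$. For small $c$, the power series of the logarithm and the exponential give
\[
|\log\sigma_0^2|\le2c,\qquad\|B-1\|_*\le4c,\qquad\|1/B-1\|_*\le4c .
\]
So $(0,\sigma_0^2I_p,b)\in\cP$ for a suitable fixed $c$. Let $P^\circ$ be the law of the data for this parameter. Under $P^\circ$, the $p$ coordinate series are independent $N(0,I_n+v\mathbf 1\mathbf 1^\top)$ vectors.

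Let $P_\mu$ be the law of the data with mean $\mu$, $\Sigma=I_p$ and $B=1$. Then
\begin{equation}\label{mixture}
P^\circ=\int P_\mu\,N(0,vI_p)(d\mu).
\end{equation}
The same identity holds for the laws of the output $Y$ of any map. If an event has probability at most $a$ under every target for $P^\circ$, and at least $a'(\mu)$ under every target for $P_\mu$, it follows that
\begin{equation}\label{twopoint}
2\delta(n,p,N)\ge\int a'(\mu)\,N(0,vI_p)(d\mu)-a .
\end{equation}

For (ii), suppose that $N\sqrt p/n^\gamma$ stays bounded away from zero along a subsequence. Along it $p\to\infty$, because $N\le n$. Hence $\|\mu\|^2/(pv)\to1$ in probability under the prior. Consider the event $\{S>0\}$, where
\[
S=N\|\bar Y\|^2-\frac1{N-1}\sum_{i=1}^N\|Y_i-\bar Y\|^2 .
\]
For an i.i.d.\ $N(\mu,s^2I_p)$ sample, $S/s^2$ is a difference of independent variables,
\[
\chi_p^2(N\|\mu\|^2/s^2)-\chi^2_{p(N-1)}/(N-1).
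\]
If $\mu=0$, the probability of $S>0$ does not depend on $s$ and tends to $1/2$. Under a target for $P_\mu$ we have $s=\tau\le2$. On $\{\|\mu\|^2\ge pv/2\}$, the noncentrality is then at least $Npv/8\ge c_1\sqrt p$ for some $c_1>0$.

The probability of $S>0$ increases with the noncentrality. At the value $c_1\sqrt p$, the variable $S/(s^2\sqrt p)$ is asymptotically normal with mean $c_1$ and variance $2+2/(N-1)\le4$. By \eqref{twopoint}, along the subsequence,
\[
2\liminf\delta(n,p,N)\ge\Phi(c_1/2)-1/2>0 .
\]
Together with (i), this proves (ii).

For (iii), let $\bar Y_1$ and $\bar Y_2$ be the averages of two disjoint groups of $k=\lfloor N/2\rfloor$ outputs. Suppose that the sample is i.i.d.\ with mean $\mu$ and covariance at most $C_4I_p$. Then $\bar Y_1^\top\bar Y_2$ has mean $\|\mu\|^2$ and variance at most
\[
C_4^2p/k^2+2C_4\|\mu\|^2/k .
\]
Since $Nv\sqrt p\to\infty$, this variance is $o\{(pv)^2\}$ whenever $\|\mu\|^2\le2pv$. By Chebyshev's inequality, the event $\{\bar Y_1^\top\bar Y_2>pv/2\}$ has probability $o(1)$ when $\mu=0$, and probability $1-o(1)$ when $3pv/4\le\|\mu\|^2\le2pv$. Both statements are uniform over the admissible laws, so they also hold for their mixtures. Inequality \eqref{twopoint} gives $2\delta\ge1-o(1)$ for the enlarged class of targets. For $C_4$ large this class contains the original one, which completes the proof. \qed

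\begin{thebibliography}{99}

\bibitem[Anari and Rezaei(2019)]{anari2019}
Anari, N. and Rezaei, A. (2019). A tight analysis of Bethe approximation for permanent. In \emph{Proceedings of the 60th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Ayyala et~al.(2017)]{ayyala2017}
Ayyala, D.~N., Park, J., and Roy, A. (2017). Mean vector testing for high-dimensional dependent observations. \emph{Journal of Multivariate Analysis}, 153:136--155.

\bibitem[Bai and Saranadasa(1996)]{bai1996}
Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica}, 6:311--329.

\bibitem[Bhansali(1974)]{bhansali1974}
Bhansali, R.~J. (1974). Asymptotic properties of the Wiener--Kolmogorov predictor. I. \emph{Journal of the Royal Statistical Society Series B}, 36:61--73.

\bibitem[Boldin(1982)]{boldin1982}
Boldin, M.~V. (1982). Estimation of the distribution of noise in an autoregression scheme. \emph{Theory of Probability and Its Applications}, 27:866--871.

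\bibitem[Cai et~al.(2014)]{cai2014}
Cai, T., Liu, W., and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \emph{Journal of the Royal Statistical Society Series B}, 76:349--372.

\bibitem[Chen and Qin(2010)]{chen2010}
Chen, S.~X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{The Annals of Statistics}, 38:808--835.

\bibitem[Feng et~al.(2024)]{feng2024}
Feng, L., Jiang, T., Li, X., and Liu, B. (2024). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. \emph{Statistica Sinica}, 34:1745--1763.

\bibitem[Golubev et~al.(2010)]{golubev2010}
Golubev, G.~K., Nussbaum, M., and Zhou, H.~H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. \emph{The Annals of Statistics}, 38:181--214.

\bibitem[Han and Niles-Weed(2024)]{han2024}
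Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

\bibitem[He et~al.(2021)]{he2021}
He, Y., Xu, G., Wu, C., and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. \emph{The Annals of Statistics}, 49:154--181.

\bibitem[Hu et~al.(2025)]{hu2025}
Hu, Y., Wang, X., and Feng, L. (2025). High dimensional mean test for temporal dependent data. arXiv:2511.22762.

\bibitem[Huang et~al.(2022)]{huang2022}
Huang, Y., Li, C., Li, R., and Yang, S. (2022). An overview of tests on high-dimensional means. \emph{Journal of Multivariate Analysis}, 188:104813.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Jaffard(1990)]{jaffard1990}
Jaffard, S. (1990). Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Annales de l'Institut Henri Poincar\'e C}, 7:461--476.

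\bibitem[Jing et~al.(2003)]{jing2003}
Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{The Annals of Probability}, 31:2167--2215.

\bibitem[Lee and Wei(1999)]{lee1999}
Lee, S. and Wei, C.-Z. (1999). On residual empirical processes of stochastic regression models with applications to time series. \emph{The Annals of Statistics}, 27:237--261.

\bibitem[Li et~al.(2020)]{li2020}
Li, H., Aue, A., Paul, D., Peng, J., and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{The Annals of Statistics}, 48:1815--1847.

\bibitem[Tian and Yao(2020)]{tian2020}
Tian, P. and Yao, J. (2020). Ratio-consistent estimation for long range dependent Toeplitz covariance with application to matrix data whitening. arXiv:2006.02070.

\bibitem[Wang et~al.(2026a)]{wang2026a}
Wang, J., Huang, X., and Feng, L. (2026a). Factor-adjusted location tests for high-dimensional time series. arXiv:2608.08483.

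\bibitem[Wang and Shao(2020)]{wang2020}
Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. \emph{The Annals of Statistics}, 48:2728--2758.

\bibitem[Wang et~al.(2026b)]{wang2026b}
Wang, X., Zhou, L., Liu, J., and Feng, L. (2026b). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

\bibitem[Zhang and Wu(2017)]{zhang2017}
Zhang, D. and Wu, W.~B. (2017). Gaussian approximation for high dimensional time series. \emph{The Annals of Statistics}, 45:1895--1919.

\bibitem[Zhang et~al.(2025)]{zhang2025}
Zhang, S., Chen, S.~X., and Qiu, Y. (2025). Mean tests for high-dimensional time series. \emph{Statistica Sinica}, 35:171--201.

\end{thebibliography}
\end{document}
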